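# Spurious Attractors of Generalised Extra-Gradient Methods at Arbitrarily Small Step-Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalised extra-gradient (GEG) method stops moving whenever its extrapolated point is critical, even if the iterate is not. This paper asks whether such spurious fixed points can attract the iterates on polynomial min-max problems when the step-size is arbitrarily small. We show that the small-step limit of GEG consists of several flows rather than one. This locates all fixed points for a generic polynomial and gives a test for their stability. On an explicit quartic, for almost every initial point and all sufficiently small step-sizes, GEG converges to a non-critical point, while its extrapolated points converge to an unstable critical point. Spurious attractors also persist for strongly convex-strongly concave polynomials, and the smallest degree at which they do is six. These results include the classical extra-gradient method.

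## I. Introduction

Consider the min-max problem
$$\min_{x\in\mathbb R^n}\max_{y\in\mathbb R^m} f(x,y).$$
Gradient descent-ascent (GDA) can fail even for bilinear $f$, and the extra-gradient method [2] is the standard remedy. Farzin, Pun, Braun and Shames [1] combined this method and its variants [3], [4] into
$$\hat z_k=z_k-\eta\Lambda F(z_k),\qquad z_{k+1}=z_k-\gamma\eta\Lambda F(\hat z_k).\tag{GEG}$$
Here $z=(x,y)$, $F=(\nabla_xf,-\nabla_yf)$, $\Lambda=\operatorname{diag}(\tau^{-1}I_n,I_m)$ and $\eta,\tau,\gamma>0$. The classical method is $\tau=\gamma=1$.

Following the programme of [5], they relate the stable fixed points of (GEG) to the saddle points (local Nash equilibria) of $f$. Like [3], they identify fixed points with critical points. This is valid if $\nabla f$ is globally $L$-Lipschitz and $\eta L\|\Lambda\|<1$. No polynomial of degree three or more has such an $L$, yet polynomials are common test problems, including in [1, Sec. IV-B].

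Spurious fixed points are a classical subject for Runge–Kutta methods [6], [7]. For the scalar logistic equation, the explicit midpoint rule, which is (GEG) with $\gamma=2$, has one that is stable for all small steps [8]. A similar effect occurs in sharpness-aware minimisation [10]. On the other hand, Humphries [9] showed that for locally Lipschitz vector fields spurious fixed points escape to infinity as the step-size vanishes.

One might therefore expect a small step-size to protect any given initial point from them, and strong convexity-concavity to make them unstable. We show that both expectations are false. To our knowledge, neither failure, nor the classification behind them, has been established before. Table I summarises the results.

| Objective | Spurious attractors for small $\eta$ | Reference |
|---|---|---|
| Globally Lipschitz gradient | None | [1], [3] |
| Generic polynomial | Tested by the Hessian and the leading form | Theorems 1, 3 |
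| The quartic (4) | Capture almost every initial point | Theorem 2 |
| Strongly convex-strongly concave, degree $\le5$ | None | Theorem 4 |
| Strongly convex-strongly concave, degree $6$ | Can be exponentially many in the dimension | Theorem 4 |
| The test problem of [1] | At least two, for all $\tau,\gamma$ | Section IV |

*Table I: Spurious attractors of (GEG).*

*Outline:* Section II fixes the terminology. Section III contains the results and their proofs, Section IV treats two examples, and Section V concludes.

*Notation:* We write $d=n+m$, allowing $m=0$, and $E=\operatorname{diag}(I_n,-I_m)$. A matrix is *positive stable* if all its eigenvalues have positive real part, and $\rho$ denotes the spectral radius. The next iterate of a quantity $q$ is $q^+$, and $\Delta q=q^+-q$. "For small $\eta$" means for all $\eta\in(0,\eta_0)$. The threshold $\eta_0$ and the constants in $O(\cdot)$ may depend on $f,\tau,\gamma$ and on the compact sets named in a statement, but never on $k$.

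## II. Preliminaries & Problem Formulation

Define
$$g(z)=z-\eta\Lambda F(z),\qquad w(z)=z-\gamma\eta\Lambda F(g(z)),\qquad K(z)=\Lambda E\nabla^2f(z).$$
Then (GEG) reads $\hat z=g(z)$, $z^+=w(z)$. A point $z$ is fixed by $w$ if and only if $z^*=g(z)$ is critical. In that case the Jacobian of $w$ at $z$ is
$$J=I-\gamma\eta K(z^*)Dg(z).\tag{1}$$

**Definition 1.** A fixed point $z$ of $w$ is *spurious* if $\nabla f(z)\ne0$, or equivalently $g(z)\neq z$. The critical point $g(z)$ is its *anchor*. A critical point *anchors a persistent spurious attractor* if, for small $\eta$, it is the anchor of an asymptotically stable spurious fixed point.

The substitution $z=\Lambda^{1/2}\tilde z$ turns (GEG) into the same method for $f(\Lambda^{1/2}\tilde z)$ with $\tau=1$. We also use two standard facts.

**Proposition 1** ([11, Thm. 8.7]). *A fixed point of a $C^2$ map with Jacobian $J$ is asymptotically stable if $\rho(J)<1$, and unstable if $\rho(J)>1$.*

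**Proposition 2** (Semialgebraic choice and Puiseux expansion [12]). *If a semialgebraic set in $\mathbb R\times\mathbb R^d$ contains points $(\eta,z)$ with arbitrarily small $\eta>0$, then it contains the graph of a curve $z(\eta)$, $0<\eta<\eta_0$, whose coordinates are convergent Puiseux series.*

Let $f$ be a polynomial of degree $p\ge3$. Its *leading form* $f_p$ is its homogeneous part of degree $p$. Put
$$F_p=E\nabla f_p,\qquad G(u)=u-\Lambda F_p(u),\qquad \varepsilon=\eta^{1/(p-2)}.$$
A zero $u$ of $G$ is *regular* if $M=DG(u)$ is invertible. The origin is a regular zero with $M=I$. The other zeros are analogues of tensor eigenvectors [13], and Euler's identity gives
$$Mu=-(p-2)u.\tag{2}$$

## III. Analysis of spurious fixed points

### A. Auxiliary results

The first lemma attaches a copy of the state space to each regular zero of $G$.

**Lemma 1.** *Every regular zero $u$ has a neighbourhood $U$ with the following property. For each $R>0$ and small $\eta$, every $\zeta$ with $\|\zeta\|\le R$ has exactly one preimage $\varphi_u(\zeta)$ under $g$ in $\varepsilon^{-1}U$. It satisfies $\varepsilon\varphi_u(\zeta)=u+O(\varepsilon)$ and $Dg(\varphi_u(\zeta))=M+O(\varepsilon)$. Moreover, $w(\varphi_u(\zeta))=\varphi_u(\zeta^+)$, where*
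$$\zeta^+=\zeta-\gamma\eta\,(M+O(\varepsilon))\,\Lambda F(\zeta).\tag{3}$$

*Proof.* The map $G_\varepsilon(v)=\varepsilon g(v/\varepsilon)=v-\varepsilon^{p-1}\Lambda F(v/\varepsilon)$ is polynomial in $(\varepsilon,v)$, and $G_0=G$. Choose a ball $U$ about $u$ on which $\|M^{-1}DG_\varepsilon-I\|\le\frac12$ for small $\varepsilon$. On $U$, the map $G_\varepsilon$ has a uniformly Lipschitz inverse, and its image contains a ball of fixed radius about $G_\varepsilon(u)=O(\varepsilon)$. Setting $\varphi_u(\zeta)=\varepsilon^{-1}G_\varepsilon^{-1}(\varepsilon\zeta)$ gives the first claims.

The step taken from $\varphi_u(\zeta)$ is $-\gamma\eta\Lambda F(\zeta)=O(\eta)$. This segment lies in $\varepsilon^{-1}U$, and $Dg=M+O(\varepsilon)$ on it. Integrating $Dg$ along it gives (3). ∎

The next lemma is a perturbed form of the inertia theorem [14]. It does not require the matrices $W_j$ to be bounded.

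**Lemma 2.** *Let $K+K^\top\succ0$ and $N_j\to0$, and let $W_j$ be symmetric with $\lambda_{\min}(W_j)\le-\theta_0<0$. Then $K(W_j+N_j)$ has an eigenvalue with negative real part for infinitely many $j$.*

*Proof.* Pass to a subsequence along which each ordered eigenvalue of $W_j$ either tends to zero or has modulus at least some $\theta>0$. Uniformly over complex unit vectors $e$,
$$|e^*W_je|\le\|W_je\|^2/\theta+o(1).$$
Put $K_t=(1-t)I+tK$. There are $c,C>0$ with $\Re(e^*K_t^{-1}e)\ge c$ and $\|K_t^{-1}\|\le C$ for all $t\in[0,1]$.

Fix $\delta\in(0,\theta_0)$ and suppose that $K_t(W_j+tN_j)e=\lambda e$ with $\Re\lambda=-\delta$. Then $W_je=\lambda K_t^{-1}e+o(1)$. With $q=e^*W_je\in\mathbb R$ and $\kappa=e^*K_t^{-1}e$, this gives $\lambda=q/\kappa+o(1)$. Taking real parts,
$$|q|=\delta|\kappa|^2/\Re\kappa+o(1)\ge c\delta+o(1),\qquad|\lambda|\le C\delta/c+o(1).$$
Hence $c\delta\le(C^2\delta/c)^2/\theta+o(1)$, which is false if $\delta$ is small and $j$ is large. So no eigenvalue crosses the line $\Re\lambda=-\delta$ as $t$ runs from $0$ to $1$. At $t=0$ there is an eigenvalue to the left of this line. ∎

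**Lemma 3.** *A convex-concave polynomial of degree at most five has constant $\nabla^2_{xy}f$.*

*Proof.* Let $e$ be an $x$-direction and $e'$ a $y$-direction. The polynomials $\partial_e^2f\ge0$ and $\partial_{e'}^2f\le0$ have degree at most three, hence at most two. The constant $\partial_e^2\partial_{e'}^2f$ is therefore both nonnegative and nonpositive. Thus $\partial_e^2f$ is affine in $y$ and, being nonnegative, independent of $y$. Likewise $\partial_{e'}^2f$ is independent of $x$. So all derivatives of $\nabla_{xy}^2f$ vanish. ∎

### B. Critical points and spurious attractors

We begin by locating the fixed points.

**Theorem 1.** *Let $f$ be a polynomial of degree $p\ge3$, $u$ a regular zero of $G$, and $z^*$ a critical point. For small $\eta$, the point $\varphi_u(z^*)$ is fixed by $w$, and it is spurious exactly when $u\ne0$. The following also hold for small $\eta$.*

*(a) If $MK(z^*)$ has an eigenvalue with negative real part, then $\varphi_u(z^*)$ is unstable.*

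*(b) If $MK(z^*)$ is positive stable, then $\varphi_u(z^*)$ is asymptotically stable. It attracts $\varphi_u(Q)$ for any given compact subset $Q$ of the region of attraction of $z^*$ under the flow*
$$\dot\zeta=-M\Lambda F(\zeta).$$

*(c) If $F_p$ vanishes only at the origin and all zeros of $G$ are regular, then every fixed point of $w$ has the form $\varphi_u(z^*)$.*

*Proof.* The first claim follows from Lemma 1. By (1), the eigenvalues of $J$ are $1-\gamma\eta(\lambda+o(1))$, where $\lambda$ runs over the eigenvalues of $MK(z^*)$. Proposition 1 gives both stability claims.

For the rest of (b), take a quadratic Lyapunov function for $-MK(z^*)$, centred at $z^*$. By (3), the error $e=\zeta-z^*$ satisfies
$$e^+=(I-\gamma\eta MK(z^*))e+O\big(\eta(\varepsilon+\|e\|)\|e\|\big).$$
Hence a small sublevel set, independent of $\eta$, is invariant and is attracted to $z^*$. The flow carries $Q$ into its interior in bounded time. By Gronwall's inequality, (3) follows the flow over that time with error $O(\varepsilon)$.

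In (c), the critical points form a bounded set, and $\|G_\varepsilon(v)\|\to\infty$ as $\|v\|\to\infty$, uniformly for small $\varepsilon$. Thus $G$ has finitely many zeros. As $\varepsilon\to0$, all solutions of $G_\varepsilon(v)=\varepsilon z^*$ enter their neighbourhoods $U$, where Lemma 1 applies. ∎

The hypotheses of (c) hold for almost every leading form, by Sard's theorem, because $f_p\mapsto F_p(u)$ is onto for $u\ne0$.

The zero $u=0$ gives the usual GDA flow. By (2), every other regular zero gives a flow in which at least one direction is reversed. For instance, $f_4=\frac14(\sum x_i^4-\sum y_j^4)$ has $3^d$ zeros, and $M$ runs over all diagonal matrices with entries in $\{1,-2\}$. Since $D\varphi_u\to M^{-1}$, the volumes of the regions of attraction in (b) stay bounded away from zero.

The spurious attractors of Theorem 1 recede to infinity as $\eta\to0$. The main result is that the iterates can follow them there.

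**Theorem 2.** *Let $\tau>0$, $\gamma\in(0,1]$ and*
$$f(x,y)=\tfrac12(x_1x_2-1)^2-\tfrac12(x_1^2-x_2^2)-\tfrac12y^2.\tag{4}$$
*There is a closed null set $\mathcal W\subset\mathbb R^3$ with the following property. For each compact set $\mathcal C$ disjoint from $\mathcal W$ and for small $\eta$, every trajectory of (GEG) starting in $\mathcal C$ converges to one of two spurious fixed points*
$$\pm\sqrt{\tau/\eta}\,(1,1,0)+O(1).$$
*Its extrapolated points converge to the origin, which is the only critical point, is not a saddle point, and is unstable for (GEG).*

*Proof.* The $y$-recursion decouples and tends to zero. We drop it, rename $\eta/\tau$ as $\eta$, and write
$$x=(a,b),\quad r=ab-1,\quad\hat r=\hat a\hat b-1,\quad\xi=\eta(a^2+1)-1,$$
$$h=\gamma\eta,\quad\varepsilon=\eta^{1/2},\quad\omega=\eta^{2/5}.$$
The field $F=(rb-a,\ ra+b)$ vanishes only at the origin, since $\|F\|^2=(1+r^2)(a^2+b^2)-4r\cdot0$, the cross terms cancelling. There $K=\left[\begin{smallmatrix}-1&-1\\-1&1\end{smallmatrix}\right]$ has the eigenvalue $-\sqrt2$, so the origin is unstable and is not a saddle point. The method reads
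$$\begin{aligned}\hat a&=(1+\eta-\eta b^2)a+\eta b,&\Delta a&=h(\hat a-\hat r\hat b),\\ \hat b&=\eta a-\xi b,&\Delta b&=-h(\hat b+\hat r\hat a).\end{aligned}\tag{5}$$
We show that the trajectory follows the hyperbola $ab=1$ until $\xi\approx0$, and then climbs in $b$ with $a$ almost constant.

*Step 1: reaching the hyperbola.* Along $\dot x=-F(x)$,
$$\dot r=-(a^2+b^2)r,\qquad\tfrac{d}{dt}(a^2-b^2)=2(a^2+b^2).$$
As $|r|$ is nonincreasing, solutions exist for all positive times. If $a^2-b^2\le0$ forever, the orbit is bounded and $\int(a^2+b^2)\,dt<\infty$, so it tends to the origin. These initial points form a closed set inside the stable curve of the origin. Let $\mathcal W$ be the product of this set with the $y$-axis.

On every other orbit, $a^2-b^2\uparrow\infty$ and $|r|\downarrow0$. Let $a_0$ be a large absolute constant. Since (GEG) approximates the flow on bounded time intervals, every trajectory from $\mathcal C$ reaches a point with $a_0\le|a|=O(1)$ and $|r|\le1$. By the symmetry $x\mapsto-x$, assume $a>0$.

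*Step 2: leaving the hyperbola.* The Appendix shows that if $a\ge a_0$, $|b|\le\frac13$ and $\eta a^2\le2$, then
$$\begin{gathered}\tfrac12ha\le\Delta a\le2ha,\qquad r^+=\mu r+\sigma,\\ \mu=1+\gamma\eta a^2\big(\xi+O(a^{-2})\big)\ge\tfrac12,\qquad\gamma\eta^2\le\sigma\le5\gamma\eta^2,\end{gathered}\tag{6}$$
with an absolute constant in $O(\cdot)$. In particular, near $\xi=0$ each step increases $\xi$ by an amount of exact order $\eta$.

While $\xi\le-\omega$, we have $\mu\le1-\frac12\gamma\eta a^2|\xi|\le1-\sigma$. So $|r|\le1$ persists, and with it $|b|\le2/a\le\frac13$. While $\xi$ crosses $[-2\omega,-\omega]$, the product of the factors $\mu$ is at most $\exp(-c\eta^{-1/5})=o(\eta^2)$ for some $c>0$. Hence $r>0$ at the end of this crossing, and $r\ge\gamma\eta^2$ afterwards as long as (6) applies.

While $\xi$ crosses $[-\omega,4\varepsilon]$, only $O(1/\varepsilon)$ factors $\mu$ exceed one, each by $O(\varepsilon)$, and the terms $\sigma$ sum to $o(1)$. Thus $r=O(1)$ and $b=O(\varepsilon)$ there.

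If $b\le\frac13$ persisted while $\xi$ crossed $[\omega/2,\omega]$, then $r$ would exceed $\gamma\eta^2\exp(c\eta^{-1/5})>a$, which is impossible. So there is a first iterate with $b>\frac13$, and it has
$$b=\tfrac13+o(1),\qquad4\varepsilon\le\xi\le\omega.$$
By (5), it also has $\hat b<0$ and $\hat a=(1+o(1))/\varepsilon$.

*Step 3: the climb.* We claim that
$$a>0,\qquad b\ge\tfrac13,\qquad\hat b\le0,\qquad\xi\le2\omega\tag{7}$$
hold up to and including the first subsequent iterate with $\hat a<6$.

Assume (7) and $\hat a\ge6$. From (5) we obtain $\xi>0$, $\varepsilon a=1+O(\omega)$ and $\varepsilon b\le1+o(1)$. Therefore
$$\hat a=O(1/\varepsilon),\qquad|\hat b|\le\xi b=O(\eta^{-1/10}),\qquad h|\hat r|=h(1+\hat a|\hat b|)=O(\omega),$$
and
$$\Delta a=h(\hat a-|\hat r||\hat b|)=o(1),\qquad6h\le\Delta b=h(|\hat b|+|\hat r|\hat a)=O(\omega\hat a).$$
The exact increments of the extrapolated point are
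$$\Delta\hat a=(1+\eta-\eta b^2)\Delta a-c_1\Delta b,\qquad\Delta\hat b=-\xi\Delta b-c_2\Delta a,\tag{8}$$
where $c_1=\eta(a^+(b+b^+)-1)$ and $c_2=\eta(b^+(a+a^+)-1)$ lie in $(0,3)$. It follows that $\Delta\hat a=o(\hat a)$ and $\hat b^+\le(1-c_2h|\hat r|)\hat b\le0$.

It remains to bound $\xi$. A step raises $\xi$ by at most $O(\eta)$, and lowers it if $|\hat b|\ge1$. Consider the steps with $\xi\ge\omega$ and $|\hat b|<1$. At each of them (5) gives $b\le2/\omega$, $\hat a\ge a/2$ and $|\hat b|\ge\omega b/2$. Consequently
$$\Delta b\ge h\hat a^2|\hat b|\ge\gamma\omega b/10.$$
Since $b$ is increasing, there are $O(\omega^{-1}\log(1/\eta))$ such steps. Together they raise $\xi$ by $o(\omega)$, so $\xi\le\omega+o(\omega)$ throughout. This proves the claim.

Since $b$ is bounded and $\Delta b\ge6h$, an iterate with $\hat a<6$ does occur. The first one has $\hat a\ge5$.

*Step 4: the end of the climb.* We show that $\ell=|\hat b|-\hat a/2\le2$ throughout Step 3. If $\hat a>\eta^{-1/5}$, then both $\ell$ and $\ell^+$ are negative.

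If $6\le\hat a\le\eta^{-1/5}$, then $1+\eta-\eta b^2=(\hat a-\eta b)/a=O(\eta^{3/10})$. Hence $\varepsilon b=1+O(\eta^{3/10})$ and $c_1,c_2=2+O(\eta^{3/10})$. Also $|\Delta a|+|\Delta b|=O(h|\hat r|\eta^{-1/5})=o(1)$. So (8) gives $\Delta\ell=o(1)$ and
$$\Delta\ell=2\Delta a+\Delta b+o(h|\hat r|)=h\big(2\hat a+|\hat b|-2|\hat r|\ell+o(|\hat r|)\big).$$
When $\ell\ge1$ we have $|\hat b|\ge4$, so $2\hat a+|\hat b|<|\hat r|$ and $\Delta\ell<0$. Thus $\ell\le2$ persists.

At the end of the climb, therefore, $\varepsilon x=(1,1)+o(1)$ and
$$(\hat a,\hat b)\in Q=\{0\le-\hat b\le\hat a\le6\}.$$

*Step 5: capture.* The point $u=(1,1)$ is a regular zero of $G$, with $M=\left[\begin{smallmatrix}0&-2\\-2&0\end{smallmatrix}\right]$. The eigenvalues of $MK$ are $2\pm2\mathrm i$. By the uniqueness in Lemma 1, the trajectory has entered $\varphi_u(Q)$. By Theorem 1(b), it suffices to show that the flow $\dot\zeta=-MF(\zeta)$ takes $Q$ to the origin.

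Write $\zeta=s^{-1/2}(\cos\theta,\sin\theta)$. The flow becomes
$$\dot\theta=-2,\qquad\dot s=4s-2\sin2\theta.$$
On $Q\setminus\{0\}$ we have $\theta\in[-\pi/4,0]$. The variable $s$ increases while $\theta\ge-\pi/2$, and gains at least $\frac12$ between $\theta=-\pi/4$ and $\theta=-\pi/2$. Once $s>\frac12$, the bound $\dot s\ge4s-2$ forces $s\to\infty$. ∎

At the limit in Theorem 2, $\|\nabla f\|$ is of order $\eta^{-3/2}$. Nevertheless, every stopping test on $\|z_{k+1}-z_k\|$ or $\|\nabla f(\hat z_k)\|$ is eventually passed. The function (4) is unbounded below in $x$, so the method reports convergence where the GDA flow diverges. Step 2 resembles the progressive sharpening observed for gradient descent [15]. Here, however, stability is lost through the multiplier $+1$ rather than $-1$, so the iterates drift away instead of oscillating.

We next ask which critical points can serve as anchors.

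**Theorem 3.** *Let $n,m\ge1$ and $p\ge3$, let $S$ be symmetric and invertible, and put $K=\Lambda ES$.*

*(a) Suppose $K$ is not a positive multiple of $I$. Then there is a nonempty open set of forms of degree $p$ such that, for every polynomial with leading form in this set, every critical point with Hessian $S$ anchors a persistent spurious attractor.*

*(b) Suppose $K$ is a positive multiple of $I$ and $f$ satisfies the hypotheses of Theorem 1(c). Then, for small $\eta$, all spurious fixed points anchored at a given critical point with Hessian $S$ are unstable.*

*Proof.* Part (b) follows from (2) and Theorem 1. For (a), take $\tau=1$ and put $P=(ESE)^{-1}$.

There is a vector $e$ with $(e^\top Pe)(e^\top Ee)<0$. Otherwise, by continuity, the quadratic form of $P$ would vanish at $(x,\pm y)$ for all unit vectors $x,y$. This forces $P=cE$, where $c>0$ by the sign assumption, and hence $K=I/c$.

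Complete a multiple of $e$ to a basis, with matrix $C$, such that $C^\top PC=R=\operatorname{diag}(I,-I)$. One block may be empty. Define
$$q(v)=-(p-2)RC^\top ECv.$$
Then $\langle q(v),v\rangle>0$ at the coordinate vector corresponding to $e$. Perturb this vector to $v=(v_1,v_2)$ with each nonempty block nonzero, keeping the inequality, and write $q(v)=(q_1,q_2)$.

We claim that $Nv=q(v)$ for some
$$N=\begin{bmatrix}A_1&B\\-B^\top&A_2\end{bmatrix},\qquad A_1,A_2\succ0.$$
If both blocks are present, take $B=tv_1v_2^\top$, with $t$ chosen so that $\tilde q_1=q_1-Bv_2$ and $\tilde q_2=q_2+B^\top v_1$ satisfy $\langle\tilde q_i,v_i\rangle=\frac12\langle q(v),v\rangle$. If there is only one block, take $\tilde q_i=q_i$. In both cases the claim holds with
$$A_i=\frac{\tilde q_i\tilde q_i^\top}{\langle\tilde q_i,v_i\rangle}+I-\frac{v_iv_i^\top}{\|v_i\|^2}.$$

The matrix $T=C^{-\top}RNC^{-1}$ is symmetric. With $M=ET$ and $u=Cv$, we have $Mu=-(p-2)u$ and $KM=P^{-1}T=CNC^{-1}$. The latter is positive stable because $N+N^\top\succ0$.

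Finally, choose a form $f_p$ with $\nabla^2f_p(u)=E-T$. One exists because, in coordinates where $u$ is the first unit vector, the Hessians at $u$ of the monomials $z_1^{p-2}z_iz_j$ span the symmetric matrices. Then $DG(u)=M$, and Euler's identity gives $F_p(u)=(I-M)u/(p-1)=u$. This regular zero and the positive stability of $MK$ survive small changes of $f_p$, so Theorem 1(b) applies. ∎

Thus strict saddle points can be anchors too. The last theorem shows how far global convexity-concavity prevents this, without any genericity assumption.

**Theorem 4.** *Let $\tau,\gamma>0$.*

*(a) Let $f$ be a polynomial with constant $\nabla^2_{xy}f$, and let $z^*$ be a critical point with $\nabla^2_{xx}f(z^*)\succ0$ and $\nabla^2_{yy}f(z^*)\prec0$. For small $\eta$, all spurious fixed points anchored at $z^*$ are unstable. In particular, strongly convex-strongly concave polynomials of degree at most five have no stable spurious fixed points for small $\eta$.*

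*(b) For each $n=m\ge1$ there is a strongly convex-strongly concave polynomial of degree six that has at least $5^n-1$ asymptotically stable spurious fixed points for small $\eta$.*

*Proof.* Take $\tau=1$.

(a) Let $z^*=0$ and suppose the claim fails. Apply Proposition 2 to the semialgebraic set
$$\{(\eta,z):\ \eta>0,\ z\ne0,\ z=\eta F(z),\ \rho(J)\le1\}.$$
The resulting curve satisfies $\|z(\eta)\|\to\infty$, because $F$ is locally Lipschitz and $F(0)=0$. Hence, for some $\nu>0$ and $v\ne0$,
$$z=\eta^{-\nu}(v+o(1)),\qquad\eta z'=-\nu\eta^{-\nu}(v+o(1)).$$
Differentiating $z=\eta F(z)$ gives $Dg(z)z'=z/\eta$. Therefore
$$\langle z',Dg(z)z'\rangle/\|z'\|^2\to-1/\nu.$$
So the symmetric part of $Dg(z)$ has an eigenvalue below $-1/(2\nu)$. Its skew part is $O(\eta)$, because $\nabla^2_{xy}f$ is constant. Since $K(0)+K(0)^\top\succ0$, Lemma 2 and (1) give $\rho(J)>1$ at some points of the curve, a contradiction.

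The last sentence of (a) follows from Lemma 3, as such a polynomial has only one critical point.

(b) For $n=m=1$, let
$$f=f_6+\tfrac12(x^2-y^2)+20xy,\qquad f_6=\tfrac14(x^2-y^2)(x^4+y^4)-\tfrac1{32}xy(x^2-y^2)^2.$$
Expanding shows that
$$128\,\partial_x^2f_6=(8y^2+3xy-28x^2)^2+11x^2(4x+y)^2+44x^2y^2.$$
So $\partial_x^2f\ge1$. Since $f(y,-x)=-f(x,y)$, also $\partial_y^2f\le-1$, and $w$ commutes with the rotation $(x,y)\mapsto(y,-x)$.

The point $u=(1,1)$ is a zero of $G$, with
$$M=\frac14\begin{bmatrix}-15&-1\\1&-17\end{bmatrix},\qquad K(0)=\begin{bmatrix}1&20\\-20&1\end{bmatrix}.$$
The product $MK(0)$ has trace $2$ and determinant $16\cdot401$, so it is positive stable. Theorem 1 and the rotation give four spurious attractors besides the stable origin. For a sum of $n$ copies of $f$ in separate variables the method decouples. It then has at least $5^n$ attracting fixed points, of which only one is critical. ∎

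## IV. Examples

### A. The polynomial test problem of [1]

The function studied in [1, Sec. IV-B], adapted from [5], is
$$f=(-0.25x^2-0.5y^2+0.6xy)(x-1)^2(y-1)^2+(0.5x^2+0.5y^2+4xy)x^2y^2.$$
Its critical point $(1,0)$ has Hessian $\operatorname{diag}(-\frac12,1)$. It is a local maximum for the minimiser and a local minimum for the maximiser, and [1] correctly lists it as unstable. We show that it anchors two persistent spurious attractors for all $\tau,\gamma>0$.

The leading form is $\frac14x^4y^2+4.6x^3y^3$. On the line $y=-sx/13.8$, the equation $G=0$ holds if
$$x^2y^2(1-s)=\tau,\qquad x^4(s-\tfrac12)=1.$$
The equation $s^2(1-s)=13.8^2\,\tau(s-\frac12)$ has a root $s\in(\frac12,1)$, which yields two zeros $\pm u$. At both,
$$M_{11}=-\frac{2-s}{1-s}<-3,\qquad M_{22}=-\frac{s}{s-1/2}<-2.$$
By (2), one eigenvalue of $M$ is $-4$. The other is therefore below $-1$, so $\det M>0$. Since $K(1,0)=\operatorname{diag}(-\frac1{2\tau},-1)$, the matrix $MK(1,0)$ has positive trace and determinant, and Theorem 1(b) applies. For $\tau=1$ the attractors lie at $\pm\eta^{-1/4}u+O(1)$, where $u\approx(6.25,-0.227)$.

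### B. A convex-concave quartic

Strong convexity-concavity cannot be dropped from Theorem 4(a). Let $f=\frac14x^4+xy-\frac14y^4$ and $\tau=1$. The zeros $u=(\pm1,\pm1)$ give four spurious fixed points anchored at the origin. At each of them,
$$K(0)Dg=\begin{bmatrix}\eta&m_2\\-m_1&\eta\end{bmatrix},\qquad m_1=1-3\eta x^2\to-2,\quad m_2=1-3\eta y^2\to-2.$$
By (1), $\rho(J)^2=1-\gamma\eta^2(2-4\gamma+o(1))$. For small $\eta$, these points are asymptotically stable if $\gamma<\frac12$ and unstable if $\gamma>\frac12$.

## V. Conclusions and Future Works

On polynomial problems, reducing the step-size of (GEG) moves spurious attractors outwards but need not remove them. They can capture almost every fixed initial point, and they coexist with strong convexity-concavity from degree six onwards. A stopping test on $\|\hat z_k-z_k\|$ detects them.

Two questions remain open. The first is whether Theorem 3(b) holds without the genericity assumption. The second is whether capture from fixed initial points, as in Theorem 2, can occur for an open set of polynomials of a given degree.

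## References

[1] A. A. Farzin, Y.-M. Pun, P. Braun, and I. Shames, "Properties of fixed points of generalised extra gradient methods applied to min-max problems," arXiv:2504.03069, 2025.

[2] G. M. Korpelevich, "Extragradient method for finding saddle points and other problems," *Matekon*, vol. 13, 1977.

[3] J. Chae, K. Kim, and D. Kim, "Two-timescale extragradient for finding local minimax points," *ICLR*, 2024.

[4] J. Diakonikolas, C. Daskalakis, and M. I. Jordan, "Efficient methods for structured nonconvex-nonconcave min-max optimization," *AISTATS*, 2021.

[5] C. Daskalakis and I. Panageas, "The limit points of (optimistic) gradient descent in min-max optimization," *NeurIPS*, 2018.

[6] A. Iserles, "Stability and dynamics of numerical methods for nonlinear ordinary differential equations," *IMA J. Numer. Anal.*, vol. 10, 1990.

[7] E. Hairer, A. Iserles, and J. M. Sanz-Serna, "Equilibria of Runge–Kutta methods," *Numer. Math.*, vol. 58, 1990.

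[8] D. F. Griffiths, P. K. Sweby, and H. C. Yee, "On spurious asymptotic numerical solutions of explicit Runge–Kutta methods," *IMA J. Numer. Anal.*, vol. 12, 1992.

[9] A. R. Humphries, "Spurious solutions of numerical methods for initial value problems," *IMA J. Numer. Anal.*, vol. 13, 1993.

[10] C. Park, U. Jang, E. K. Ryu, and I. Yang, "Sharpness-aware minimization can hallucinate minimizers," arXiv preprint, 2025.

[11] J. P. Hespanha, *Linear Systems Theory*. Princeton University Press, 2018.

[12] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[13] L. Qi, "Eigenvalues of a real supersymmetric tensor," *J. Symbolic Comput.*, vol. 40, 2005.

[14] A. Ostrowski and H. Schneider, "Some theorems on the inertia of general matrices," *J. Math. Anal. Appl.*, vol. 4, 1962.

[15] J. M. Cohen, S. Kaur, Y. Li, J. Z. Kolter, and A. Talwalkar, "Gradient descent on neural networks typically occurs at the edge of stability," *ICLR*, 2021.

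## Appendix: Derivation of (6)

Put $\alpha=\eta a^2\le2$, so that $h\le\eta=O(a^{-2})$. All constants below are absolute. By (5), $\hat a=a(1+O(\eta))$ and $|\hat b|\le\frac12$, and both $r$ and $\hat r$ are $O(a)$. The bounds on $\Delta a=h(\hat a(1-\hat b^2)+\hat b)$ follow.

Multiplying $\hat a=(1+\eta)a-\eta rb$ by $\hat b=(1-\eta)b-\eta ra$ gives
$$\begin{aligned}\hat r&=r-\eta r\big((1+\eta)a^2+(1-\eta)b^2\big)+\eta^2(r^2-1)(1+r)\\&=(1-\alpha+O(\eta))\,r-\eta^2.\end{aligned}$$
Next,
$$r^+=r+h(b\hat a-a\hat b)-h\hat r(a\hat a+b\hat b)+\Delta a\,\Delta b,$$
where
$$\begin{aligned}b\hat a-a\hat b&=2\eta(1+r)+\eta r(a^2-b^2)=2\eta+O(\alpha)\,r,\\ a\hat a+b\hat b&=a^2(1+O(a^{-2})),\\ \Delta a\,\Delta b&=-h^2\big((1+\hat r)(1-\hat r^2)+\hat r(\hat a^2-\hat b^2)\big)=-h^2\big(1+O(a^2)\,\hat r\big).\end{aligned}$$
Therefore
$$r^+=(1+O(h\alpha))\,r+2h\eta-h^2-\beta\hat r,\qquad\beta=\gamma\alpha(1+O(a^{-2})).$$
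Substituting $\hat r$ and using $\alpha-1=\xi-\eta$ yields $r^+=\mu r+\sigma$, with
$$\mu=1+\gamma\alpha\big(\xi+O(a^{-2})\big),\qquad\sigma=\eta^2(2\gamma-\gamma^2+\beta).$$
For large $a_0$ we have $0\le\beta\le3\gamma$, which bounds $\sigma$. Finally, $\alpha(\alpha-1)\ge-\frac14$ gives $\mu\ge\frac12$. ∎
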